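# SUBDIFFERENTIALS AND SIGMA-CYCLIC MONOTONICITY: SHORT PROOFS

Claude

*Autonomous unpublished manuscript*

Daniilidis showed that the subdifferential of a lsc convex function on $\ell^2$ can be densely defined and yet fail to be $\sigma$-cyclically monotone. This theorem is proved here directly from the definitions, by means of one explicit sequence. His results for monotone operators in $\mathbb R$ and for densely defined cyclically monotone operators in $\mathbb R^d$ are obtained without constructing a potential. A separate argument confirms his conjecture: a proper lsc convex function $f$ on a Banach space has a $\sigma$-cyclically monotone subdifferential if and only if its restriction to $\operatorname{dom}(\partial f)$ is continuous.

## 1. INTRODUCTION AND PREREQUISITES

By a theorem of Rockafellar [10], the maximal cyclically monotone operators on a Banach space are exactly the subdifferentials of proper lower semicontinuous (lsc) convex functions. In [3], Daniilidis replaced finite cycles by sequences which converge to their starting point, and called the resulting property $\sigma$-cyclic monotonicity. He proved that the two notions agree for densely defined operators in finite dimensions. His principal result [3, Proposition 8] is that they do not agree in $\ell^2$, even for densely defined subdifferentials.

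The proof in [3], which is the only one we know, works with the $\ell^1$-norm. It first constructs a polygonal path along which this norm increases, using vertices with disjoint supports. It then perturbs the vertices inductively by an approximate mean value theorem for the Clarke–Rockafellar subdifferential.

We keep the function but use *nested* supports, namely the points
$$x_n=\frac{e_1+\dots+e_n}{n+1},\qquad n\ge 0.$$
The vector $e_1+\dots+e_{n+1}$ is a subgradient at both $x_n$ and $x_{n+1}$, so the relevant sum telescopes and nothing has to be perturbed. The resulting proof (Theorem 5) uses no other result, from this note or elsewhere, and can be read straight after Definition 1.

We also recover the remaining results of [3] on $\sigma$-cyclic monotonicity, and remove the density hypothesis from one of them. Lastly, we prove the conjecture stated at the end of [3] (Theorem 8). Only this addition needs outside tools, which are recalled where they are used. We are not aware of an earlier answer to the conjecture.

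Throughout, $X$ is a real Banach space with dual $X^*$, and $B_\delta(x)$ is the closed ball with centre $x$ and radius $\delta$. Hilbert spaces are identified with their duals. In $\ell^2$ we write $e_1,e_2,\dots$ for the standard basis, $x(i)$ for the coordinates of $x$, and $c_{00}$ for the dense subspace of finitely supported vectors. The domain $\operatorname{dom}(T)$ of $T:X\to2^{X^*}$ is the set where $T(x)\ne\emptyset$. The domain of $f:X\to\mathbb R\cup\{+\infty\}$ is the set where $f$ is finite, and $f$ is proper if this set is nonempty. For $x\in\operatorname{dom}(f)$ we put
$$\partial f(x)=\{x^*\in X^*: x^*(y-x)\le f(y)-f(x)\ \text{ for all } y\in X\},\tag{1}$$
and $\partial f(x)=\emptyset$ elsewhere. In particular,
$$x^*\le f\ \text{ on } X\quad\text{and}\quad x^*(x)=f(x)\qquad\Longrightarrow\qquad x^*\in\partial f(x).\tag{2}$$

## 2. MAIN RESULTS

Let $T:X\to 2^{X^*}$. Given points $x_i$ and functionals $x_i^*\in T(x_i)$, we write
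$$S_n=\sum_{i=0}^{n-1}x_i^*(x_{i+1}-x_i).$$

**DEFINITION 1.** The operator $T$ is *monotone* if $(x^*-y^*)(x-y)\ge0$ whenever $x^*\in T(x)$ and $y^*\in T(y)$. It is *cyclically monotone* if $S_n\le0$ for every finite sequence $(x_i,x_i^*)_{i=0}^n$ in its graph with $x_n=x_0$. It is *$\sigma$-cyclically monotone* [3] if $\limsup_n S_n\le0$ for every infinite sequence $(x_i,x_i^*)_{i\ge0}$ in its graph with $x_n\to x_0$.

If $T\subseteq\partial f$, then summing (1) gives
$$S_n\le f(x_n)-f(x_0).\tag{3}$$
Hence $T$ is cyclically monotone, and it is $\sigma$-cyclically monotone if the restriction of $f$ to $\operatorname{dom}(\partial f)$ is continuous. This is [3, Proposition 4], with its original proof.

The other positive results of [3] are deduced there from (3), by taking Rockafellar's potential $f$ and checking its continuity. It is shorter to close the cycle. If $T$ is cyclically monotone, the cycle $x_0,\dots,x_n,x_0$ gives
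$$S_n\le w^*(x_n-x_0)\qquad\text{for every } w^*\in T(x_n).\tag{4}$$
This yields [3, Proposition 9], without the assumption that $\operatorname{dom}(T)$ is dense.

**PROPOSITION 2.** *Let $T$ be cyclically monotone. Suppose that for each $x_0\in\operatorname{dom}(T)$ there are $M,\delta>0$ such that $T(z)$ has an element of norm at most $M$ for every $z\in\operatorname{dom}(T)\cap B_\delta(x_0)$. Then $T$ is $\sigma$-cyclically monotone.*

PROOF: If $x_n\to x_0$, then (4) gives $S_n\le M\|x_n-x_0\|$ for all large $n$. □

The same inequality gives [3, Corollary 5].

**PROPOSITION 3.** *Every monotone operator $T:\mathbb R\to2^{\mathbb R}$ is $\sigma$-cyclically monotone.*

PROOF: We first recall why $T$ is cyclically monotone. In a cycle, choose $j$ maximising $x_j+x_j^*$. By monotonicity both $x_j$ and $x_j^*$ are maximal. Deleting this pair increases the sum by $(x_j^*-x_{j-1}^*)(x_j-x_{j+1})\ge0$, with indices read cyclically. Repeated deletion leaves a cycle with one point, whose sum is $0$.

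Now let $x_n\to x_0$ and $x_n^*\in T(x_n)$. The compact set $\{x_n:n\ge0\}$ has a least element $x_p$ and a greatest element $x_q$. For large $n$, either $x_n=x_0$ or $x_p<x_n<x_q$, and in the second case $x_p^*\le x_n^*\le x_q^*$. In both cases (4) gives $S_n\le\max\{|x_p^*|,|x_q^*|\}\,|x_n-x_0|$. □

As shown in [3], this fails in the plane, even for subdifferentials. We use the same classical function [9, p. 83] with a different sequence.

**EXAMPLE.** The function $f(s,t)=\sup_{\lambda\in\mathbb R}(2\lambda t-\lambda^2s)$ is lsc and convex. It equals $t^2/s$ for $s>0$, vanishes at the origin, and is $+\infty$ elsewhere. Put $x_n=(1/n^2,1/n)$ and $x_n^*=(-n^2,2n)$ for $n\ge1$, and put $x_0=0$, $x_0^*=x_1^*$. Then $x_n\to x_0$, and $x_n^*\in\partial f(x_n)$ by (2). We have $x_0^*(x_1-x_0)=1$ and $x_n^*(x_{n+1}-x_n)=-1/(n+1)^2$ for $n\geq1$. Hence $S_n\to2-\pi^2/6>0$.

In finite dimensions a dense domain rules out such examples [3, Proposition 6]. The reason is the classical local boundedness of monotone operators, which we verify in the form needed.

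**PROPOSITION 4.** *Every densely defined cyclically monotone operator $T$ on $\mathbb R^d$ is $\sigma$-cyclically monotone.*

PROOF: Fix $x_0$. By density and compactness, there are finitely many $y_j\in\operatorname{dom}(T)$ such that the balls $B_1(y_j)$ cover the sphere with centre $x_0$ and radius $3$. Fix $y_j^*\in T(y_j)$. Given $z\in B_1(x_0)$ and $0\neq z^*\in T(z)$, take $y_j$ within distance $1$ of $x_0+3z^*/\|z^*\|$. Using monotonicity for the middle inequality, we get
$$\|z^*\|\le z^*(y_j-z)\le y_j^*(y_j-z)\le5\max_k\|y_k^*\|.$$
Thus Proposition 2 applies. □

We come to the main theorem of [3].

**THEOREM 5.** *The function $f(x)=\sum_{i\geq1}|x(i)|$ is proper, lsc and convex on $\ell^2$. Its subdifferential is densely defined and is not $\sigma$-cyclically monotone.*

PROOF: The function $f$ vanishes at $0$ and is the supremum of its partial sums, which are continuous and convex. So it is proper, lsc and convex. Every $x^*\in\ell^2$ with coordinates in $[-1,1]$ satisfies $x^*\le f$. By (2), the vector of signs of any $x\in c_{00}$ (with $\operatorname{sign}0=0$) belongs to $\partial f(x)$. Hence $\partial f$ is densely defined.

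For $n\ge0$ put
$$x_n=\frac{e_1+\dots+e_n}{n+1},\qquad x_n^*=e_1+\dots+e_{n+1}.$$
Then $x_0=0$ and $\|x_n\|=\sqrt n/(n+1)\to0$. Since $x_n^*(x_n)=n/(n+1)=f(x_n)$, we have $x_n^*\in\partial f(x_n)$ by (2). Finally,
$$x_n^*(x_{n+1}-x_n)=\frac{n+1}{n+2}-\frac n{n+1},$$
so $S_n=n/(n+1)\to1>0$. □

REMARK. As in [3], every term of the sum is positive. The operator $\partial f$ is also maximal cyclically monotone. This is quoted from [10] in [3], but it can be checked directly by the easy half of Minty's argument [6]. Let $(y,y^*)$ lie in the graph of a monotone extension of $\partial f$. Truncate each coordinate of $y+y^*$ to $[-1,1]$, call the result $x^*$, and put $x=y+y^*-x^*$. Then $x^*\in\ell^2$, $x\in c_{00}$ and $x^*(x)=f(x)$, so $x^*\in\partial f(x)$. Therefore $0\le(y^*-x^*)(y-x)=-\|y-x\|^2$, and $(y,y^*)=(x,x^*)$.

This completes the proofs of the results of [3]. We turn to its conjecture, for which we use two standard facts.

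* *Ekeland's principle* [4]. If $g:X\to\mathbb R\cup\{+\infty\}$ is lsc and bounded below, and $z\in\operatorname{dom}(g)$, then there is a point $u$ with $g(u)\le g(z)$ which minimises $g+\|\cdot-u\|$.
* *The sum rule* [7, Theorem 3.16]. If $f$ is proper, lsc and convex, and $h:X\to\mathbb R$ is continuous and convex, then $\partial(f+h)=\partial f+\partial h$.

The first lemma is a known type of refinement of the Brøndsted–Rockafellar theorem [2]; compare Borwein [1]. We include its proof.

**LEMMA 6.** *Let $f$ be proper, lsc and convex on $X$, and let $z\in\operatorname{dom}(f)$. There are $u_k\to z$ and $u_k^*\in\partial f(u_k)$ such that $f(u_k)\to f(z)$ and $u_k^*(z-u_k)\ge0$.*

PROOF: Since $f$ has a continuous affine minorant, there is $C>0$ with $f\ge-C-C\|\cdot-z\|$. For each integer $k>C$, let $u_k$ be the point given by Ekeland's principle for $g=f+k\|\cdot-z\|$. Then $f(u_k)+k\|u_k-z\|\le f(z)$, so
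$$(k-C)\|u_k-z\|\le f(z)+C\qquad\text{and}\qquad f(u_k)\le f(z).$$
Thus $u_k\to z$ and, by lower semicontinuity, $f(u_k)\to f(z)$.

The point $u_k$ minimises $f+k\|\cdot-z\|+\|\cdot-u_k\|$. By the sum rule, $\partial f(u_k)$ contains a functional $u_k^*=-kp^*-q^*$, where $p^*(u_k-z)=\|u_k-z\|$ and $\|q^*\|\le1$. Hence $u_k^*(z-u_k)\ge(k-1)\|u_k-z\|\ge0$. □

The second lemma says that (3) is almost attained by chains which stay near a segment. Without the restriction on their location, this is Rockafellar's integration formula (see [10], and [5] for another proof). The idea of following a segment by subgradients at nearby points goes back to Rockafellar [8] and Taylor [11].

**LEMMA 7.** *Let $f$ be proper, lsc and convex on $X$. Let $a\in\operatorname{dom}(\partial f)$, $b\in\operatorname{dom}(f)$ and $\varepsilon>0$. There are $N\geq2$, points $x_0=a,x_1,\dots,x_N=b$ within distance $\varepsilon$ of the segment $[a,b]$, and $x_i^*\in\partial f(x_i)$ for $i<N$, such that*
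$$S_N\ge f(b)-f(a)-\varepsilon.$$

PROOF: Put $x_0=a$ and fix $x_0^*\in\partial f(a)$. By lower semicontinuity at $b$, we can choose $N\ge2$ so that $v=(b-a)/N$ satisfies
$$x_0^*(v)+f(b-v)\ge f(b)-\varepsilon/2.\tag{5}$$
Put $\eta=\varepsilon/(4N)$ and $z_i=a+iv\in\operatorname{dom}(f)$ for $0\le i\le N$. For $i=1,\dots,N-1$ in turn, apply Lemma 6 at $z_i$ to choose $x_i\in B_\varepsilon(z_i)$ and $x_i^*\in\partial f(x_i)$ with
$$x_{i-1}^*(x_i-z_i)\ge-\eta,\qquad x_i^*(z_i-x_i)\ge0,\qquad f(x_i)\ge f(z_i)-\eta.\tag{6}$$
The first condition can be met because $x_{i-1}^*$ is already fixed when $x_i$ is chosen. It also holds for $i=N$, with $x_N=z_N=b$.

For $1\le i<N$, the identity $z_{i+1}=2z_i-z_{i-1}$, together with (6) and (1), gives
$$\begin{aligned}
x_i^*(x_{i+1}-x_i)&=x_i^*(x_{i+1}-z_{i+1})+2x_i^*(z_i-x_i)+x_i^*(x_i-z_{i-1})\\
&\ge-\eta+f(x_i)-f(z_{i-1})\\
&\ge f(z_i)-f(z_{i-1})-2\eta.
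\end{aligned}$$
Also $x_0^*(x_1-x_0)\ge x_0^*(v)-\eta$. Summing and using (5), we obtain
$$S_N\ge x_0^*(v)+f(b-v)-f(a)-2N\eta\ge f(b)-f(a)-\varepsilon.\qquad\square$$

**THEOREM 8.** *Let $f$ be a proper lsc convex function on a Banach space. Then $\partial f$ is $\sigma$-cyclically monotone if and only if the restriction of $f$ to $\operatorname{dom}(\partial f)$ is continuous.*

PROOF: Continuity is sufficient by (3). Conversely, suppose that $\partial f$ is $\sigma$-cyclically monotone. Let $y_0,y_1,\ldots\in\operatorname{dom}(\partial f)$ with $y_k\to y_0$, and let $\varepsilon>0$. For each $k\ge1$, join $y_{k-1}$ to $y_k$ by Lemma 7 with tolerance $2^{-k}\varepsilon$. Concatenate these chains, using at $y_k$ the subgradient from the chain which starts there. This gives a sequence $(x_n,x_n^*)$ in the graph of $\partial f$ with $x_0=y_0$.

Every point of the $k$-th chain lies within distance
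$$2^{-k}\varepsilon+\max\{\|y_{k-1}-y_0\|,\|y_k-y_0\|\}$$
of $y_0$, so $x_n\to x_0$. If the $k$-th chain ends at the index $n_k$, then $S_{n_k}\ge f(y_k)-f(y_0)-\varepsilon$. Since $\limsup_nS_n\le0$ and $\varepsilon$ is arbitrary, $\limsup_kf(y_k)\le f(y_0)$. Lower semicontinuity now gives $f(y_k)\to f(y_0)$. □

**FINAL CONCLUSION.** In Theorem 8 the set $\operatorname{dom}(\partial f)$ cannot be replaced by $\operatorname{dom}(f)$. Take $f$ from the Example, and put $g(s,t)=f(s,t)-\sqrt s$ for $s\ge0$ and $g=+\infty$ otherwise. This function is proper, lsc and convex. Since $g(s,0)=-\sqrt s$, it has no subgradient at the origin. Thus $\operatorname{dom}(\partial g)$ is the half-plane $s>0$, where $g$ is continuous, and $\partial g$ is $\sigma$-cyclically monotone. Nevertheless $g(t^2,t)\to1\ne g(0,0)$ as $t\searrow0$.
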